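# Successive eigenvalue relaxation: a short proof of the convergence estimates

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Ovtchinnikov & Xanthis (2001) for successive eigenvalue relaxation (SER), a method for computing the $m$ smallest eigenvalues of $Au=\lambda Bu$ with symmetric positive definite $A$ and $B$. The hypotheses are theirs: Ritz vectors are selected by their maximal angle procedure, and the initial Ritz values lie below the first unwanted eigenvalue. We prove both the geometric decay of the total error and the estimate for each separated cluster, with constants independent of the dimension and of the spacing inside clusters. The asymptotic reduction per sweep that we obtain is linear in the relative gap between the cluster and the unwanted eigenvalues, for clusters of every size.

**Keywords:** generalized eigenvalue problem; subspace iteration; orthogonal projectors; convergence rate; eigenvalue clusters

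## Prolegomena

Inside a cluster of eigenvalues, Ritz vectors are unreliable guides. A tiny change of the trial subspace may turn them through a large angle, so the vector improved by one step of an iteration need have no recognizable successor at the next. The projector onto the subspace does not behave in this way. Nor does its commutator with the operator, which contains all the residuals and depends *linearly* on the projector. By following these two objects we avoid having to match the Ritz vectors of one step with those of another.

## 1. Introduction

We consider the computation of several smallest eigenvalues of

$$Au=\lambda Bu. \tag{1.1}$$

Early convergence estimates for subspace iterations with preconditioning are due to D'yakonov & Knyazev (1992) and Bramble *et al.* (1996). Cluster robust estimates for block gradient methods were later obtained by Ovtchinnikov (2006*a*) and Zhou & Neymeyr (2019, 2023). A block gradient step uses all the residuals of one subspace. The SER method of Ovtchinnikov & Xanthis (2001) uses one residual and then recomputes every Ritz vector, so the block estimates do not apply to it directly.

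The main result on SER is theorem 4.1 of Ovtchinnikov & Xanthis (2001). Their analysis rests on their lemma 3.1, a nonlinear lower bound for the decrease of the Ritz values in terms of scalar products of residuals. For both proofs they refer to a technical report (Ovtchinnikov & Xanthis 2000). We have not been able to consult that report and know of no other proof, so our comparison is with what the published paper discloses.

The proof below does not need that lemma. In its place we use Galerkin orthogonality, which shows at once that the selected residual is bounded by the *change* of the commutator during the step. We then add up the changes over a sweep, as in the analysis of successive subspace correction (Xu 1992) and cyclic descent (Beck & Tetruashvili 2013). One perturbation formula localizes the argument to a cluster.

Several ingredients are known. Projectors are used to measure cluster errors by, for example, Cancès *et al.* (2020). Lemma 3.2 is a standard quantitative form of Ky Fan's trace principle (cf. Vu & Lei 2013). Lemma 5.1 is an error formula of the kind studied by Babuška & Osborn (1989) and Ovtchinnikov (2006*b*), and its first step is an inequality of Knyazev (1997). We prove all that we use, apart from textbook linear algebra such as the minimax principle.

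## 2. Notation

Let $A$ and $B$ be symmetric positive definite in a scalar product $[\cdot,\cdot]$ on $\mathbb R^N$, and let

$$\alpha_0[u,u]\le[Au,u]\le\alpha^0[u,u],\qquad \alpha_0>0,\qquad \kappa=\alpha^0/\alpha_0 .$$

The eigenvalues of (1.1) are $\lambda_0\le\dots\le\lambda_{N-1}$, and $1\le m<N$.

*All lengths, angles and projectors refer to the scalar product $\langle u,v\rangle=[Au,v]$.* In it, $A$ is symmetric with spectrum in $[\alpha_0,\alpha^0]$. The operator $K=A^{-1}B$ is also symmetric, with eigenvalues $\mu_i=1/\lambda_i$ and orthonormal eigenvectors $y_i$. We put $I=\operatorname{span}\{y_i\}_{i<m}$. For operators and matrices, $\|\cdot\|$ is the Frobenius norm.

Let $P_H$ be the orthogonal projector onto a subspace $H$, and let $\lambda_0(H)\le\lambda_1(H)\le\cdots$ be the Ritz values of (1.1) in $H$. The Ritz vectors $v_i(H)$ are orthonormal eigenvectors of $P_HK|_H$, with eigenvalues $\mu_i(H)=1/\lambda_i(H)$. For multiple Ritz values any orthonormal choice is allowed. We define

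$$\rho(H,H')=\|P_H-P_{H'}\|,\qquad G_H=KP_H-P_HK .$$

Then

$$G_I=0,\qquad \|G_H-G_{H'}\|\le2\mu_0\,\rho(H,H'). \tag{2.1}$$

For $v=v_i(H)$ and $\theta=\mu_i(H)$, the residual $r(v)=Av-\lambda_i(H)Bv$ is related to $G_H$ by

$$G_Hv=(K-\theta)v\perp H,\qquad r(v)=-\theta^{-1}AG_Hv. \tag{2.2}$$

We need three elementary facts.

**(F1)** If $\dim H=\dim H'$ and $\{z_i\}$ is an orthonormal basis of $H$, then $\rho(H,H')^2=2\sum_i\operatorname{dist}^2(z_i,H')$. Indeed, both sides equal $2\dim H-2\operatorname{tr}P_HP_{H'}$.

**(F2)** If $U$ is spanned by some of the $y_i$, and $|\mu_i-\theta|\ge\beta>0$ for all the others, then $\operatorname{dist}(v,U)\le\|(K-\theta)v\|/\beta$. This simplest case of the $\sin\theta$ theorem (Davis & Kahan 1970) follows by expanding $v$ in the $y_i$.

**(F3)** If unit vectors $z_1,\dots,z_p$ satisfy $\operatorname{dist}^2(z_t,\operatorname{span}\{z_i\}_{i<t})\ge\beta/t>0$ for all $t$, then the least eigenvalue of their Gram matrix is at least $\beta^p\chi_p$, where $\chi_p=1/(p!\,p^{p-1})$. Indeed, the determinant is the product of these squared distances, and no eigenvalue exceeds $p$.

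## 3. The SER method

Given an $m$-dimensional subspace $I^n$, a step of SER selects one of its Ritz vectors, $x$, and forms

$$\tilde I^n=I^n+\operatorname{span}\{r(x)\},\qquad I^{n+1}=\operatorname{span}\{v_i(\tilde I^n)\}_{i<m}.$$

By the minimax principle,

$$\lambda_i\le\lambda_i(I^{n+1})\le\lambda_i(I^n),\qquad i<m. \tag{3.1}$$

We assume throughout that $\lambda_{m-1}(I^0)<\lambda_m$. With $\gamma=\mu_{m-1}(I^0)-\mu_m>0$, this gives

$$\mu_i(I^n)\ge\mu_m+\gamma,\qquad i<m,\quad n\ge0. \tag{3.2}$$

We write $O(a)$ for a number, vector or matrix of norm at most $ca$, where $c$ depends only on

$$\kappa,\quad\lambda_0,\quad\lambda_m,\quad m,\quad 1-\lambda_{m-1}(I^0)/\lambda_m. \tag{3.3}$$

For example, $1/\gamma=O(1)$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The total error is $E(H)=\sum_{i<m}(\lambda_i(H)-\lambda_i)$.

In the next two lemmas $W=I^n$, $V=\tilde I^n$ and $W'=I^{n+1}$.

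**Lemma 3.1.** *We have $P_VG_{W'}P_V=0$, and the selected vector satisfies*

$$\|G_Wx\|\le\sqrt\kappa\,\|(G_W-G_{W'})x\|. \tag{3.4}$$

*Proof.* The subspace $W'\subset V$ is spanned by eigenvectors of $P_VKP_V$. Hence $P_{W'}$ commutes with this operator, which is the first assertion.

Let $g=G_Wx$; we may assume $g\ne0$. By (2.2), both $x$ and $Ag$ lie in $V$, so

$$\langle g,Ag\rangle=\langle(G_W-G_{W'})x,Ag\rangle\le\|(G_W-G_{W'})x\|\,\|Ag\|.$$

The inequalities $\alpha_0\|g\|^2\le\langle g,Ag\rangle$ and $\|Ag\|^2\le\alpha^0\langle g,Ag\rangle$ give $\|g\|\,\|Ag\|\le\sqrt\kappa\,\langle g,Ag\rangle$, and (3.4) follows. ∎

**Lemma 3.2.** *We have $E(W)-E(W')\asymp\rho(W,W')^2$ and $E(W)\asymp\rho(W,I)^2$.*

*Proof.* Put $w_i=\|P_Wv_i(V)\|^2\in[0,1]$. Taking the traces of $P_W$ and $P_WKP_W$ gives $\sum_iw_i=m$ and $\sum_i\mu_i(V)w_i=\sum_{i<m}\mu_i(W)$. Thus

$$\sum_{i<m}(\mu_i(V)-\mu_i(W))=\sum_{i<m}\mu_i(V)(1-w_i)-\sum_{i\ge m}\mu_i(V)w_i .$$

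By (F1), $\sum_{i<m}(1-w_i)=\sum_{i\ge m}w_i=\frac12\rho(W,W')^2$. Moreover, $\mu_i(V)$ lies in $[\mu_m+\gamma,\mu_0]$ for $i<m$ and in $(0,\mu_m]$ for $i\ge m$. The right-hand side therefore lies between $\frac12\gamma\rho(W,W')^2$ and $\frac12\mu_0\rho(W,W')^2$.

Each term on the left is non-negative, and multiplication by $\lambda_i(W)\lambda_i(V)\in[\lambda_0^2,\lambda_m^2]$ turns it into $\lambda_i(W)-\lambda_i(W')$. This proves the first relation. The same argument with $\mathbb R^N$ and $I$ in place of $V$ and $W'$ proves the second. ∎

## 4. Convergence estimate

The steps are grouped into sweeps of length $m$. Within sweep number $l\ge0$ we write $W_k=I^{lm+k}$ for $0\le k\le m$, and abbreviate $P_k=P_{W_k}$ and $G_k=G_{W_k}$. Let $x_k$ be the Ritz vector selected in $W_k$, and put $H_k=\operatorname{span}\{x_0,\dots,x_k\}$, $H_{-1}=\{0\}$. The selection procedure of Ovtchinnikov & Xanthis (2001) is the following.

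> For $k=0,\dots,m-1$, take as $x_k$ a vector among $v_0(W_k),\dots,v_k(W_k)$ that is farthest from $H_{k-1}$, that is, makes the largest angle with it.

Let $0=s_1<\dots<s_{J+1}=m$. The $j$th cluster has the index set $S_j=\{s_j,\dots,s_{j+1}-1\}$ and the size $m_j=s_{j+1}-s_j$. For $j>1$, its relative distance from the preceding cluster is assumed positive:

$$\delta_j=(\lambda_{s_j}-\lambda_{s_j-1})/\lambda_{s_j}>0 .$$

Here $s_j-1$ is the last index of the preceding cluster; this is how we read the distance between clusters in the original statement. Put $\delta=\min_j\delta_j$, with $\delta=1$ if $J=1$, and

$$E_j(H)=\sum_{i\in S_j}(\lambda_i(H)-\lambda_i),\qquad \omega_j=1-\frac{\lambda_{s_{j+1}-1}}{\lambda_m},\qquad a_p=p^{p+1}p!\,.$$

**Theorem 4.1.** *Let $\lambda_{m-1}(I^0)<\lambda_m$, and let SER use the above selection procedure. There are $\nu\in(0,1)$, depending only on the parameters (3.3), and $\alpha>0$, depending only on these and on $\delta$, such that for all $l\ge0$ and $1\le j\le J$*

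$$E(I^{(l+1)m})\le\nu\,E(I^{lm}), \tag{4.1}$$

$$E_j(I^{(l+1)m})\le\min\{1,\;q_j^*+\alpha\nu^l\}\,E_j(I^{lm}),\qquad q_j^*=1-\frac{\omega_j}{a_{m_j}\kappa}. \tag{4.2}$$

**Remark 4.2.** The original theorem has, in place of $q_j^*$,

$$q_j=1-\Big(a_{m_j}\kappa+b_{m_j}\frac{\lambda_m}{\lambda_m-\lambda_{s_j}}\Big)^{-1}\,\frac{\lambda_m-\lambda_{s_{j+1}-1}}{\lambda_m-\lambda_{s_j}}\;\omega_j ,$$

where $a_1=1$, $b_1=0$, and the other $a_p,b_p$ are unspecified positive constants depending only on $p$. Our $a_1$ equals 1, and with our $a_p$ we have $q_j^*\le q_j$ for every choice of $b_p\ge0$. Thus theorem 4.1 contains the original theorem. When $b_{m_j}>0$, we have $1-q_j\le\omega_j^2/b_{m_j}$, whereas $1-q_j^*$ is linear in $\omega_j$.

The selection procedure enters through the inequality

$$\sum_{t=0}^k\operatorname{dist}^2(v_t(W_k),H_{k-1})\ge k+1-\dim H_{k-1}\ge1, \tag{4.3}$$

which holds because the $v_t(W_k)$ are orthonormal.

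**Lemma 4.3.** *Let $1\le s\le m$. If $x_0,\dots,x_{s-1}$ lie within distance $\tau$ of an $s$-dimensional subspace $U$, then $\rho(H_{s-1},U)=O(\tau)$.*

*Proof.* By (4.3), $\operatorname{dist}^2(x_k,H_{k-1})\ge1/(k+1)$. By (F3), $\dim H_{s-1}=s$, and every unit vector of $H_{s-1}$ is a combination of $x_0,\dots,x_{s-1}$ with coefficients $O(1)$. Such a vector lies within $O(\tau)$ of $U$, and (F1) applies. ∎

*Proof of (4.1).* Let $\tau^2=E(W_0)-E(W_m)$. By lemma 3.2, $\rho(W_k,W_{k+1})=O(\tau)$ for all $k<m$, so every $x_k$ lies within $O(\tau)$ of $W_0$. By (3.4) and (2.1), $G_kx_k=O(\tau)$, so by (2.2), (3.2) and (F2) every $x_k$ also lies within $O(\tau)$ of $I$. Applying lemma 4.3 twice gives

$$\rho(W_0,I)\le\rho(W_0,H_{m-1})+\rho(H_{m-1},I)=O(\tau).$$

By lemma 3.2 again, $E(W_0)\le c\tau^2$ for some $c\ge2$ depending only on (3.3). With $\nu=(1-1/c)^{1/2}$ we obtain

$$E(W_m)\le\nu^2E(W_0), \tag{4.4}$$

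which implies (4.1). ∎

## 5. Proof of the estimate for clusters

From now on constants may also depend on $\delta$. Fix a sweep $l$ and a cluster $j$. Write $S=S_j$, $s=s_j$, $p=m_j$, $\omega=\omega_j$, and

$$\varepsilon=E(W_0)^{1/2},\qquad\eta=E_j(W_0)^{1/2}.$$

By (4.4), $\varepsilon\le(m\lambda_m)^{1/2}\nu^l$. By (3.1), $E_j(W_m)\le\eta^2$. It therefore suffices to prove

$$E_j(W_m)\le(q_j^*+O(\varepsilon))\,\eta^2. \tag{5.1}$$

We may assume that $\varepsilon\le\varepsilon_0$, for a sufficiently small $\varepsilon_0\in(0,1)$ depending only on (3.3) and $\delta$. Otherwise (5.1) holds with the constant $1/\varepsilon_0$.

By lemma 3.2 and (2.1), for $0\le k\le m$,

$$P_k-P_I=O(\varepsilon),\qquad G_k=O(\varepsilon). \tag{5.2}$$

If $t<m$, and $i<N$ lies outside the cluster containing $t$, then $|\mu_i-\mu_t|\ge\min\{\gamma,\delta/\lambda_m\}$. Since $\mu_t-\mu_t(W_k)=O(\varepsilon^2)$, for such $i$ and $t$ we have

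$$|\mu_i-\mu_t(W_k)|^{-1}=O(1). \tag{5.3}$$

For $i\in S$ put

$$u_i=\lambda_i^{1/2}y_i,\qquad e_i^k=(1-P_k)u_i,\qquad M_i=1-\lambda_iK .$$

We restrict the commutator to the cluster by setting

$$R_k=G_kF,\qquad Fy_i=\begin{cases}\lambda_i^{3/2}y_i,&i\in S,\\0,&i\notin S.\end{cases}$$

Since $M_iu_i=0$,

$$R_ky_i=\lambda_iG_ku_i=-M_iP_ku_i=M_ie_i^k,\qquad i\in S. \tag{5.4}$$

The eigenvalues of $M_i$ are $O(1)$ on $I$. On $I^\perp$ they lie in $[\omega,1]$, where $\omega\ge1-\lambda_{m-1}(I^0)/\lambda_m$. Hence, for any vector $e$, each of the inequalities

$$\omega^2\|e\|^2\le\omega\langle M_ie,e\rangle\le\|M_ie\|^2\le\langle M_ie,e\rangle \tag{5.5}$$

holds up to an additive term $O(\|P_Ie\|^2)$. We shall apply them to the $e_i^k$ and their differences, using $P_Ie_i^k=(P_I-P_k)e_i^k=O(\varepsilon\|e_i^k\|)$.

The remainder in the next formula is small relative to $\eta^2$, even when the other clusters have much larger errors.

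**Lemma 5.1.** *For $0\le k\le m$ we have $e_i^k=O(\eta)$ for $i\in S$, hence $R_k=O(\eta)$, and*

$$E_j(W_k)=\sum_{i\in S}\langle M_ie_i^k,e_i^k\rangle+O(\varepsilon^2\eta^2).$$

*Proof.* Write $e_i=e_i^k$, $v_t=v_t(W_k)$, $\hat\lambda_t=\lambda_t(W_k)$ and $\tau^2=\sum_{i\in S}\|e_i\|^2$. By (5.2), $\tau=O(\varepsilon)$. For $i\in S$ and $t<m$ put $c_{it}=\langle y_i,v_t\rangle$ and $d_{it}=(\hat\lambda_t-\lambda_i)c_{it}$. By (2.2),

$$d_{it}=\lambda_i\hat\lambda_t\langle y_i,G_kv_t\rangle=\lambda_i^{1/2}\hat\lambda_t\langle e_i,G_kv_t\rangle=O(\varepsilon\tau).$$

By (5.3), it follows that $c_{it}=O(\varepsilon\tau)$ for $t\notin S$. Therefore

$$\langle M_ie_i,e_i\rangle=\langle M_iP_ku_i,P_ku_i\rangle=\sum_{t<m}\Big(c_{it}d_{it}-\frac{d_{it}^2}{\hat\lambda_t}\Big)=\sum_{t\in S}c_{it}d_{it}+O(\varepsilon^2\tau^2).$$

Consider the square matrices $C=(c_{it})$, $D=(d_{it})$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $\hat\Lambda=\operatorname{diag}(\hat\lambda_t)$, with all indices in $S$. For $i\in S$, the component of $y_i$ orthogonal to $\operatorname{span}\{v_t\}_{t\in S}$ is $O(\tau)$. As the $y_i$ are orthonormal, $CC^T=1+O(\tau^2)$, and so $C^{-1}=C^T+O(\tau^2)$. Since $D=C\hat\Lambda-\Lambda C$,

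$$E_j(W_k)=\operatorname{tr}C^{-1}D=\operatorname{tr}C^TD+O(\varepsilon\tau^3)=\sum_{i\in S}\langle M_ie_i,e_i\rangle+O(\varepsilon^2\tau^2).$$

Finally, (5.5) gives $\eta^2\ge E_j(W_k)\ge(\omega-O(\varepsilon^2))\tau^2$, so $\tau=O(\eta)$. ∎

**Corollary 5.2.** *For $0\le k<m$,*

$$\omega E_j(W_k)\le\|R_k\|^2+O(\varepsilon\eta^2), \tag{5.6}$$

$$\|R_k-R_{k+1}\|^2\le E_j(W_k)-E_j(W_{k+1})+O(\varepsilon\eta^2). \tag{5.7}$$

*Proof.* Inequality (5.6) follows from lemma 5.1, (5.4) and (5.5).

Put $f_i=e_i^k-e_i^{k+1}=(P_{k+1}-P_k)u_i$. Both $f_i$ and $u_i-e_i^{k+1}$ lie in $\tilde I^{lm+k}$. By (5.4) and the first assertion of lemma 3.1,

$$\langle M_ie_i^{k+1},f_i\rangle=\lambda_i\langle G_{k+1}u_i,f_i\rangle=\lambda_i\langle G_{k+1}e_i^{k+1},f_i\rangle=O(\varepsilon\eta^2).$$

Lemma 5.1 now gives

$$E_j(W_k)-E_j(W_{k+1})=\sum_{i\in S}\langle M_if_i,f_i\rangle+O(\varepsilon\eta^2).$$

Since $M_if_i=(R_k-R_{k+1})y_i$, the last inequality in (5.5) yields (5.7). ∎

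**Lemma 5.3.** *For each $k\in S$ we have $x_k=v_t(W_k)$ with $t\in S$. Moreover,*

$$\sum_{k\in S}\|R_sx_k\|^2\ge(\chi_p-O(\varepsilon))\,\|R_s\|^2. \tag{5.8}$$

*Proof.* By (F2), (5.2) and (5.3), every Ritz vector $v_t(W_k)$ with $t<s$ lies within $O(\varepsilon)$ of $U=\operatorname{span}\{y_i\}_{i<s}$. These vectors include $x_0,\dots,x_{s-1}$, so lemma 4.3 gives $\rho(H_{s-1},U)=O(\varepsilon)$. (For $s=0$ this is trivial.)

For $k\in S$ we have $H_{s-1}\subset H_{k-1}$, so the terms of (4.3) with $t<s$ add up to $O(\varepsilon^2)$. As $\varepsilon$ is small, the largest term has $s\le t\le k$. This proves the first assertion, and also that

$$\operatorname{dist}^2(x_k,H_{k-1})\ge\frac{1-O(\varepsilon^2)}{k-s+1}.$$

By (F3), the Gram matrix of $\{x_k\}_{k\in S}$ has least eigenvalue at least $\chi_p-O(\varepsilon)$.

By (F2), these vectors lie within $O(\varepsilon)$ of $\operatorname{span}\{y_i\}_{i\in S}$. A bound of the same form therefore holds for $X^TX$, where $X=(\langle y_i,x_k\rangle)_{i,k\in S}$, and for $XX^T$ because $X$ is square. Let $\Gamma$ be the Gram matrix of $\{R_sy_i\}_{i\in S}$. The left-hand side of (5.8) equals $\operatorname{tr}\Gamma XX^T$, while $\operatorname{tr}\Gamma=\|R_s\|^2$. This proves (5.8). ∎

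*Proof of (4.2).* Let $k\in S$ and $g=G_kx_k=(K-\theta)x_k$, where $1/\theta$ is the Ritz value of $x_k$. The eigenvalue of $F-\theta^{-3/2}$ on $y_i$ is $O(|\mu_i-\theta|)$. For $i\in S$ this follows from the mean value theorem on $[\mu_m,\mu_0]$, and for $i\notin S$ from lemma 5.3 and (5.3). Hence $Fx_k=\theta^{-3/2}x_k+O(\|g\|)$, and by (5.2)

$$R_kx_k=\theta^{-3/2}g+O(\varepsilon\|g\|),$$

$$(R_k-R_{k+1})x_k=\theta^{-3/2}(G_k-G_{k+1})x_k+O(\varepsilon\|g\|).$$

The first relation gives $\|g\|=O(\|R_k\|)=O(\eta)$. Thus (3.4) becomes

$$\|R_kx_k\|\le\sqrt\kappa\,\|R_k-R_{k+1}\|+O(\varepsilon\eta).$$

Writing $R_s=R_k+\sum_{t=s}^{k-1}(R_t-R_{t+1})$ and using $\kappa\ge1$, we obtain

$$\|R_sx_k\|\le\sqrt\kappa\sum_{t\in S}\|R_t-R_{t+1}\|+O(\varepsilon\eta).$$

We square this, apply the Cauchy–Schwarz inequality and (5.7), and sum over $k\in S$. Together with (5.6) and (5.8), this gives

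$$\chi_p\,\omega\,E_j(W_s)\le\kappa p^2\big(E_j(W_s)-E_j(W_{s+p})\big)+O(\varepsilon\eta^2).$$

Since $p^2/\chi_p=a_p$ and $q_j^*\ge0$, it follows by (3.1) that

$$E_j(W_m)\le E_j(W_{s+p})\le q_j^*E_j(W_s)+O(\varepsilon\eta^2)\le(q_j^*+O(\varepsilon))\,\eta^2 .$$

This is (5.1), and theorem 4.1 is proved. ∎

## Epilegomena

Each quantity in $q_j^*$ has one source. The condition number $\kappa$ comes from lemma 3.1, the gap $\omega_j$ from (5.5), and $a_{m_j}$ from the number and the independence of the selected vectors. The estimates are cluster robust because we never divide by a difference of two eigenvalues of the same cluster. We have not tried to optimize $a_p$ for $p>1$, and we make no claim about its size relative to the constants of the unpublished report.
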